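# A short proof of consistency and asymptotic normality for noise-reduction PCA with high-dimension, low-sample-size data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we give a short, self-contained proof of the main result of Yata and Aoshima (2012) on PCA for high-dimension, low-sample-size (HDLSS) data: the noise-reduction estimator of a spiked eigenvalue is consistent and asymptotically normal. The proof needs only bounded fourth moments, and it treats spikes of all orders by the same argument. We first bound the noise part of the dual sample covariance matrix in operator norm by means of one supermartingale. Consistency then follows from Weyl's inequality, and asymptotic normality from the Kato–Temple inequality applied to one trial vector. The sample size need not be a power of the dimension. We also recover the results for centered data and for PC scores.

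*Key words:* Barrier method; Consistency; HDLSS; Kato–Temple inequality; Noise reduction; Principal component analysis.

## 1. Introduction

For HDLSS data, the dimension $d$ far exceeds the sample size $n$, and accumulated noise inflates the sample eigenvalues. Yata and Aoshima [16] introduced the noise-reduction methodology to remove this bias. Their main result, Theorems 3 and 4 in [16], gives consistency and asymptotic normality of the corrected estimator of a population eigenvalue $\lambda_j$ of order $d^{\alpha_j}$. The proof passes through seven lemmas and two remarks. It groups the spikes by exponent, distinguishes exponents above and below $1/2$, and follows the sample eigenvectors along with the eigenvalues. For the main noise estimate and for the spikes of lower order, it refers to Yata and Aoshima [15].

Yata and Aoshima [17] carried the method over to a more general spiked model. Wang and Fan [14] obtained limiting distributions of spiked eigenvalues for sub-Gaussian data with $d/(n\lambda_j)$ bounded. Cai et al. [3] did so under fourth moments when $d/(n\lambda_j)\to0$, in which case the uncorrected eigenvalue is already consistent. Dinh et al. [7] studied a Schur complement reduction under eighth moments when the effective rank is $o(n)$. The shortest earlier argument we know for the noise-reduction estimator is that of Nakayama [11], who combined the Hanson–Wright inequality with Weyl's inequality. It assumes sub-Gaussian data, gives consistency only when $\alpha_j>1/2$ and $\lambda_1/\lambda_j=o(n^{1/2})$, and does not give asymptotic normality. We prove both theorems of [16] in their whole range. Beyond elementary inequalities, we quote only Weyl's inequality, the Sherman–Morrison formula and the scalar central limit theorem.

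In this paper, we work in the setting of Section 3 in [16]. The columns of the $d\times n$ data matrix $X$ are i.i.d. with mean zero and covariance matrix $H\Lambda H^T$, where $H$ is orthogonal, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. Write $\Lambda^{-1/2}H^TX=[z_1,\dots,z_d]^T$ with $z_s=(z_{s1},\dots,z_{sn})^T$. The variables $z_{sk}$ have mean zero and variance one. They are assumed to be independent, with $E(z_{sk}^4)\le K$ for a constant $K$, which we take to be at least $3$. The eigenvalues satisfy

$$\lambda_s=a_sd^{\alpha_s}\quad(s\le m)\qquad\text{and}\qquad\lambda_s\le c\quad(s>m),\tag{1}$$

where $m$ is fixed, $m<n<d$, and $a_s$, $c$ and $\alpha_1\ge\dots\ge\alpha_m$ are positive constants. We write $V(\cdot)$ for the variance, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix.

In Section 2, we state a bound for the noise. In Section 3, we state the theorems on the noise-reduction estimator and compare our proof with the original one. In Section 4, we turn to PC scores. All proofs are given in the Appendix.

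## 2. Geometric representation of the noise part

Let $S_D=n^{-1}X^TX$ be the dual sample covariance matrix, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ and orthonormal eigenvectors $\hat u_1,\dots,\hat u_n$. Put $w_s=n^{-1/2}z_s$ and $\kappa=n^{-1}\sum_{s>m}\lambda_s$. Following [16], we decompose

$$S_D=\kappa I+U+N,\qquad U=\sum_{s\le m}\lambda_sw_sw_s^T,\qquad N=\frac1n\sum_{s>m}\lambda_s(z_sz_s^T-I).\tag{2}$$

The geometric representation in [16] says that the noise part $\kappa I+N$ is nearly spherical. We use the following quantitative form.

**Theorem 1.** *For every $t>0$,*

$$P\left(\|N\|\ge5c(t+K)\sqrt{d/n}\right)\le 2/t.$$

*In particular, $\|N\|=O_p(\sqrt{d/n})$.*

**Remark 1.** For i.i.d. entries and equal weights, the order $\sqrt{d/n}$ is known to be exact; see Chen and Pan [6]. Our proof uses the barrier potential $\mathrm{tr}(A^{-1})$ of Batson et al. [2]. Srivastava and Vershynin [12] and Chafaï and Tikhomirov [5] applied it to sample covariance matrices, moving the barrier by random amounts. Lee and Sun [10] controlled the expectation of a potential of this type in graph sparsification. We move the barrier deterministically and cap the potential at $1$. The capped potential is a supermartingale, so the data need no truncation, and one calculation handles both ends of the spectrum.

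## 3. Eigenvalue estimation by noise reduction

The estimator of Yata and Aoshima [16] subtracts from $\hat\lambda_j$ the average of the smaller sample eigenvalues:

$$\tilde\lambda_j=\hat\lambda_j-\frac1{n-j}\sum_{i=j+1}^n\hat\lambda_i.\tag{3}$$

We measure its error by

$$\varepsilon_j=\frac1{\sqrt n}+\frac{\sqrt{d/n}}{\lambda_j}.\tag{4}$$

The first term is the sampling error of the spikes, and the second is the size of $N$ relative to $\lambda_j$. The next two theorems contain Theorems 3 and 4 of [16], respectively.

**Theorem 2.** *Let $j\le m$. Suppose that $d\to\infty$ and that one of the following holds:*

**(i)** *$\alpha_j>1/2$ and $n\to\infty$;*

**(ii)** *$\alpha_j\in(0,1/2]$ and $d^{1-2\alpha_j}/n\to0$.*

*Then $\tilde\lambda_j/\lambda_j=1+O_p(\varepsilon_j)=1+o_p(1)$.*

**Theorem 3.** *Let $j\le m$, and let $\lambda_j$ have multiplicity one. Under the conditions of Theorem 2,*

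$$\tilde\lambda_j/\lambda_j=\|w_j\|^2+O_p(\varepsilon_j^2).\tag{5}$$

*If, in case (ii), also $d^{2-4\alpha_j}/n\to0$, then in both cases*

$$\sqrt n\left(\frac{\tilde\lambda_j}{\lambda_j}-1\right)=\frac1{\sqrt n}\sum_{k=1}^n(z_{jk}^2-1)+o_p(1).\tag{6}$$

*Consequently, with $M_j=V(z_{j1}^2)$ a positive constant,*

$$\sqrt{\frac n{M_j}}\left(\frac{\tilde\lambda_j}{\lambda_j}-1\right)\Rightarrow \mathcal N(0,1)$$

*whenever the central limit theorem applies to the i.i.d. sum in (6). This is always so when the law of $z_{j1}$ does not vary with $d$.*

**Remark 2.** The proof in [16] also applies the central limit theorem to the sum in (6), so the last clause only makes explicit what is assumed there. By (6), the clause is necessary as well as sufficient. If the law of $z_{j1}$ varies with $d$, it follows from Lindeberg's condition, but not from bounded fourth moments alone. For example, let $z_{j1}$ be symmetric, with $z_{j1}^2=1+n$ with probability $1/(n^2+1)$ and $z_{j1}^2=1-1/n$ otherwise. Then $M_j=1$, while the right side of (6) tends to zero in probability.

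**Remark 3.** In case (ii), [16] takes $n=d^\gamma$ for a constant $\gamma$. We do not need this restriction, because Theorem 1 loses no factor in $n$ or $d$.

**Remark 4.** The expansion (5) is formula (31) of [16]; what changes is the way to it. We take as trial vector the component of $w_j$ orthogonal to $w_1,\dots,w_{j-1}$. The preceding spikes annihilate this vector, however large they are, and the later spikes and the noise are independent of it. Its Rayleigh quotient therefore gives (5) directly, with no grouping of spikes, no division into cases and no analysis of sample eigenvectors. This replaces Lemmas 5–6 and Remarks 14–15 of [16], together with the part deferred to [15]. Theorem 1 replaces Lemmas 1, 2 and 4 of [16]. Lemmas 3 and 7 there reduce to (10) and (13) below.

**Corollary 1.** *Let the population mean be arbitrary, and let every column of $\overline X$ be the sample mean. Theorems 2 and 3 remain true when (3) is computed from $(n-1)^{-1}(X-\overline X)^T(X-\overline X)$, with $n-1$ in place of $n$.*

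## 4. PC scores

The $j$-th score of the $k$-th observation is $s_{jk}=\lambda_j^{1/2}z_{jk}$. Yata and Aoshima [16] estimated it by $\tilde s_{jk}=(n\tilde\lambda_j)^{1/2}\hat u_{jk}$, where $\hat u_{jk}$ is the $k$-th entry of $\hat u_j$. The same trial vector gives their Theorem 5 and Corollary 3, with rates.

**Corollary 2.** *Let $\lambda_j$ $(j\le m)$ have multiplicity one, and choose the sign of $\hat u_j$ so that $\hat u_j^Tz_j\ge0$. Under the conditions of Theorem 2,*

$$\|\hat u_j-w_j\|=O_p(\varepsilon_j)\qquad\text{and}\qquad\frac1{n\lambda_j}\sum_{k=1}^n(\tilde s_{jk}-s_{jk})^2=O_p(\varepsilon_j^2).$$

## A. Appendix

In what follows, $\mu_i(A)$ is the $i$-th largest eigenvalue of a symmetric matrix $A$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $A\succ0$ if $A$ is positive definite. Weyl's inequality (Horn and Johnson [8, Section 4.3]) states that

$$A\preceq B\ \text{ implies }\ \mu_i(A)\le\mu_i(B),\qquad\text{and hence}\qquad|\mu_i(A+B)-\mu_i(A)|\le\|B\|.\tag{7}$$

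Let $z=(\xi_1,\dots,\xi_n)^T$ be any one of the vectors $z_s$, and let $B=(b_{kl})$ be symmetric and nonrandom. By independence, $E(z^TBz)=\mathrm{tr}(B)$ and

$$V(z^TBz)=\sum_kb_{kk}^2\{E(\xi_k^4)-1\}+2\sum_{k\ne l}b_{kl}^2\le(K-1)\,\mathrm{tr}(B^2).\tag{8}$$

In particular, $E\{(z^TBz)^2\}\le K\{\mathrm{tr}(B)\}^2$ when $B\succeq0$.

For a symmetric $n\times n$ matrix $A$, put $\Psi(A)=\min\{\mathrm{tr}(A^{-1}),1\}$ if $A\succ0$, and $\Psi(A)=1$ otherwise.

**Lemma 1.** *Let $|b|\le1/5$ and $\delta=b+20Kb^2$. For every nonrandom symmetric $A$,*

$$E\,\Psi(A+\delta I-bzz^T)\le\Psi(A).$$

*Proof.* Since $\Psi\le1$, we may assume that $A\succ0$ and $\mathrm{tr}(A^{-1})<1$. Then $A\succeq I$, so $A+\delta I\succeq\frac45A$. Thus $R=(A+\delta I)^{-1}$ is positive definite, with $\mathrm{tr}(R)\le5/4$. Put $p=bz^TR^2z$ and $q=bz^TRz$, so that $pq\ge0$ and $E(q)\le1/4$. We claim that

$$\Psi(R^{-1}-bzz^T)\le\mathrm{tr}(R)+p+2pq+16\{q-E(q)\}^2.\tag{9}$$

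If $q>1/2$, all terms on the right are nonnegative and the last exceeds $1$. If $q\le1/2$, then $R^{-1}-bzz^T\succ0$, and by the Sherman–Morrison formula its inverse is $R+bRzz^TR/(1-q)$. This has trace

$$\mathrm{tr}(R)+\frac p{1-q}=\mathrm{tr}(R)+p+\frac{pq}{1-q}\le\mathrm{tr}(R)+p+2pq,$$

which proves (9).

By (8) and the Cauchy–Schwarz inequality, $V(q)\le Kb^2\mathrm{tr}(R^2)$ and $E(pq)\le Kb^2\mathrm{tr}(R^2)\mathrm{tr}(R)$. So the expectation of the right side of (9) is at most

$$\mathrm{tr}(R)+\left(b+\tfrac52Kb^2+16Kb^2\right)\mathrm{tr}(R^2)\le\mathrm{tr}(R)+\delta\,\mathrm{tr}(R^2)\le\mathrm{tr}(A^{-1}).$$

The last step is the convexity inequality $(a+\delta)^{-1}+\delta(a+\delta)^{-2}\le a^{-1}$, summed over the eigenvalues $a$ of $A$. $\square$

*Proof of Theorem 1.* Let $\sigma=5c\sqrt{d/n}$. Fix a sign and put $b_s=\pm\lambda_s/\sigma$ for $s>m$. Then $|b_s|\le\frac15\sqrt{n/d}\le\frac15$, so $20\sum_{s>m}b_s^2\le n$. Define

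$$A_m=ntI,\qquad A_s=A_{s-1}+(b_s+20Kb_s^2)I-b_sz_sz_s^T\quad(s=m+1,\dots,d).$$

Since $z_s$ is independent of $A_{s-1}$, repeated use of Lemma 1 gives

$$P(A_d\not\succ0)\le E\,\Psi(A_d)\le\Psi(A_m)\le1/t.$$

On the other hand, $A_d\preceq n\{(t+K)I\mp N/\sigma\}$. Thus $A_d\succ0$ implies $\mu_1(\pm N)<\sigma(t+K)$. Adding the probabilities for the two signs completes the proof. $\square$

*Proof of Theorem 2.* Either condition gives $\varepsilon_j\to0$, and Theorem 1 gives $\|N\|=O_p(\lambda_j\varepsilon_j)$. By (8) and independence, every nonrandom symmetric $B$ satisfies

$$E\left[\{\mathrm{tr}(BN)\}^2\right]=n^{-2}\sum_{s>m}\lambda_s^2V(z_s^TBz_s)\le Kc^2dn^{-2}\,\mathrm{tr}(B^2).\tag{10}$$

Taking $B=I$ shows that $\mathrm{tr}(N)=O_p(\lambda_j\varepsilon_j)$ as well.

Let $W=[w_1,\dots,w_m]$, $L=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and $\eta=\|W^TW-I\|$. The $m^2$ entries of $W^TW-I$ have mean zero and variance at most $K/n$, so $\eta=O_p(n^{-1/2})$. The first $m$ eigenvalues of $U=WLW^T$ are those of $L^{1/2}W^TWL^{1/2}$, which lies between $(1-\eta)L$ and $(1+\eta)L$. Hence (7) gives

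$$|\mu_i(U)-\lambda_i|\le\eta\lambda_i\quad(i\le m),\qquad\mu_i(U)=0\quad(i>m).\tag{11}$$

Let $T=U+N$ and $\theta_i=\mu_i(T)=\hat\lambda_i-\kappa$. By (7) again,

$$|\theta_i-\mu_i(U)|\le\|N\|\quad(i=1,\dots,n).\tag{12}$$

Since $\sum_i\theta_i=\mathrm{tr}(U)+\mathrm{tr}(N)$, it follows from (11)–(12) that

$$\sum_{i>j}\theta_i=\sum_{i>j}\mu_i(U)+\mathrm{tr}(N)+\sum_{i\le j}\{\mu_i(U)-\theta_i\}=O_p(\lambda_j).\tag{13}$$

The shift $\kappa$ cancels in (3), so

$$\tilde\lambda_j=\theta_j-\frac1{n-j}\sum_{i>j}\theta_i=\theta_j+O_p(\lambda_j/n).\tag{14}$$

Finally, $|\theta_j-\lambda_j|\le\eta\lambda_j+\|N\|=O_p(\lambda_j\varepsilon_j)$ by (11)–(12). $\square$

*Proof of Theorem 3.* We keep the notation of the preceding proof. Let $\Pi$ be the orthogonal projection onto the span of $w_1,\dots,w_{j-1}$, with $\Pi=0$ if $j=1$, and put $v=w_j-\Pi w_j$. By independence, $E\|\Pi w_j\|^2=E\{\mathrm{tr}(\Pi)\}/n\le m/n$. Hence

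$$\|v\|^2=\|w_j\|^2+O_p(n^{-1})=1+O_p(n^{-1/2}).$$

Let $u=v/\|v\|$. On the event $v=0$, whose probability tends to zero and which we disregard, set $u=0$. The vector $u$ depends only on $z_1,\dots,z_j$. Conditioning on it, we have $E\{(w_s^Tu)^2\}\le1/n$ for $s>j$, and (10) with $B=uu^T$ gives $u^TNu=O_p(\sqrt d/n)=O_p(\lambda_j\varepsilon_j^2)$.

Since $w_s^Tu=0$ for $s<j$ and $w_j=\|v\|u+\Pi w_j$, we have

$$Tu=\lambda_j\|v\|^2u+y,\qquad y=\lambda_j\|v\|\Pi w_j+\sum_{s=j+1}^m\lambda_s(w_s^Tu)w_s+Nu.$$

The bounds above give $\|y\|=O_p(\lambda_j\varepsilon_j)$ and

$$u^Ty=\sum_{s=j+1}^m\lambda_s(w_s^Tu)^2+u^TNu=O_p(\lambda_j\varepsilon_j^2).$$

Thus the Rayleigh quotient $\rho=u^TTu$ and the residual $r=\|Tu-\rho u\|\le\|y\|$ satisfy

$$\rho=\lambda_j\|w_j\|^2+O_p(\lambda_j\varepsilon_j^2),\qquad r=O_p(\lambda_j\varepsilon_j).\tag{15}$$

Next, we compare $\rho$ with $\theta_j$. Statements about the index $j-1$ are omitted when $j=1$. By (1) and multiplicity one, each of the ratios $\lambda_{j+1}/\lambda_j$ and $\lambda_j/\lambda_{j-1}$ is a constant less than $1$ or tends to zero. By (11)–(12),

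$$\theta_{j+1}\le(1+\eta)\lambda_{j+1}+\|N\|,\qquad\theta_{j-1}\ge(1-\eta)\lambda_{j-1}-\|N\|.$$

Since $\rho/\lambda_j=1+o_p(1)$, there is a constant $g>0$ such that, with probability tending to one,

$$\rho-\theta_{j+1}\ge g\lambda_j\qquad\text{and}\qquad\theta_{j-1}-\rho\ge g\lambda_j.\tag{16}$$

For $i=j\pm1$, no eigenvalue of $T$ lies strictly between $\theta_j$ and $\theta_i$. Therefore

$$0\le u^T(T-\theta_jI)(T-\theta_iI)u=r^2+(\rho-\theta_j)(\rho-\theta_i).\tag{17}$$

Under (16), the choice $i=j+1$ gives $\theta_j-\rho\le r^2/(g\lambda_j)$, and the choice $i=j-1$ gives $\rho-\theta_j\le r^2/(g\lambda_j)$. For $j=1$, the latter bound holds because $\rho\le\theta_1$. Hence $\theta_j=\rho+O_p(\lambda_j\varepsilon_j^2)$, and (5) follows from (14)–(15).

Finally, $\sqrt n\,\varepsilon_j^2=O\{n^{-1/2}(1+d^{1-2\alpha_j})\}$. This tends to zero in case (i), and in case (ii) when $d^{2-4\alpha_j}/n\to0$. So (5) gives (6), and the normal limit follows by Slutsky's theorem. $\square$

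**Remark 5.** The bound (11) is a case of Ostrowski's theorem [8, Section 4.5]; see Barzilai and Shamir [1] for relative bounds of this kind for Gram matrices. Nakayama [11] also used (12) and the cancellation of $\kappa$. The step (17) is the standard proof of the inequality of Temple [13] and Kato [9], which Cape et al. [4] applied to eigenvalues of random graphs.

*Proof of Corollary 1.* The matrix $X-\overline X$ does not depend on the mean, so we take the mean to be zero. Let the columns of the $n\times(n-1)$ matrix $Q$ be an orthonormal basis of $(1,\dots,1)^\perp$. Then $X-\overline X=XQQ^T$. Apart from one zero, the centered dual matrix therefore has the eigenvalues of $\frac n{n-1}Q^TS_DQ$. The scalar factor changes the estimator by a relative amount $O(n^{-1})$.

The matrix $Q^TS_DQ$ has the form (2), with $w_s'=Q^Tw_s$ and $N'=Q^TNQ$. Here $w_1',\dots,w_m',N'$ are independent, $E(w_s'w_s'^T)=I/n$, and $w_s'^Tw_l'=w_s^Tw_l+O_p(n^{-1})$ for $s,l\le m$. Also, $\|N'\|\le\|N\|$, and $N'$ satisfies (10) because $\mathrm{tr}(BN')=\mathrm{tr}(QBQ^TN)$. The proofs of Theorems 2 and 3 use only these properties. $\square$

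*Proof of Corollary 2.* Under (16),

$$r^2=\sum_i(\theta_i-\rho)^2(\hat u_i^Tu)^2\ge g^2\lambda_j^2\{1-(\hat u_j^Tu)^2\}.$$

By (15), one of $\pm\hat u_j$ is thus within $O_p(\varepsilon_j)$ of $u$. Moreover, $\|u-w_j\|\le|1-\|v\||+\|\Pi w_j\|=O_p(n^{-1/2})$. By the choice of sign, $\hat u_j$ is at least as close to $w_j$ as $-\hat u_j$ is, so the first assertion follows. The quantity in the second assertion equals $\|(\tilde\lambda_j/\lambda_j)^{1/2}\hat u_j-w_j\|^2$, which is $O_p(\varepsilon_j^2)$ by the first assertion and Theorem 2. $\square$
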